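# A Dimension-Free Newton Bound for Lossy Implicit Flow Networks with Smooth Flow Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit flow network (IFN) maps nodal supplies to the flows that satisfy a balance law and a constitutive relationship. Smith, Seccamonte, Swami and Bullo evaluate a lossless IFN with $O(\kappa\log(1/\epsilon))$ Laplacian solves, where $\kappa$ is the ratio of the extreme slopes of the flow function. They leave lossy networks open. We treat networks with arbitrary losses whose flows are increasing functions of potential differences. Suppose that the logarithm of each slope is $\beta$-Lipschitz, and that an equilibrium lies at sup-norm distance $D$ from the initial potentials. Then a Newton continuation brings the scaled mismatch at every node below $\epsilon$ in at most $42(2\beta D+4+\ln(1/\epsilon))$ directed Laplacian solves. The size of the network, its weights and $\kappa$ affect this count only through $D$. For lossless networks without smoothness, we replace $\kappa$ by the square root of the slope ratio over intervals of length $\delta$, at the cost of a factor $1+D/\delta$ and logarithms.

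## 1 Introduction

Transmission lines dissipate part of the power that they carry, so the two ends of a line see different flows. A learning model that embeds network physics should account for this, and its forward pass should have a convergence guarantee that survives on large graphs.

The implicit flow network of Smith et al. [1] has such a guarantee when there are no losses. Its flow function has slopes in $[d_{\min},d_{\max}]$. With $\kappa=d_{\max}/d_{\min}$, Theorems 2.2 and 2.3 of [1] obtain the output from a contraction with factor $1-1/\kappa$, at one Laplacian solve per iteration. The proof relies on the two ends of each edge carrying the same flow. For this reason the experiments in [1] set line resistances to zero, and lossy flows are listed there as an open direction.

Losses cause two difficulties. The Jacobian is no longer symmetric, so the equations are not the gradient of an energy. Its inverse can also be exponentially large in the number of nodes, even when all slopes agree within a factor of two. We show that, for smooth flow functions, neither difficulty affects the number of Newton steps needed to balance the network.

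### 1.1 Contributions

Call a flow function *$\beta$-regular* if its slope is positive and the logarithm of its slope is $\beta$-Lipschitz. We prove:

- (i) a criterion with absolute constants for quadratic convergence of Newton's method on lossy networks with $\beta$-regular flow functions;
- (ii) a global bound of $O(1+\beta D+\log(1/\epsilon))$ linear solves for these networks, where $D$ is the distance to an equilibrium, giving nearly linear expected time when $\beta D$ and $\log(1/\epsilon)$ are polylogarithmic;
- (iii) a bound for the lossless model of [1] that needs no smoothness and is governed by a local slope ratio;
- (iv) a convex formulation under a one-sided regularity condition, and a hardness result that limits improvements in the dependence on $\beta D$.

These results do not lower the worst-case dependence on $\kappa$ below the $\sqrt\kappa$ given by acceleration. In the lossless case they gain when the slope varies gradually, and they gain nothing at a single sharp kink. Note also that $D$ may itself grow with the network.

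### 1.2 Related Work

**Lossless Networks** A lossless equilibrium minimizes a convex energy, so Nesterov's method [2] reduces the count in [1] to order $\sqrt\kappa\log(1/\epsilon)$. Splitting methods for nonlinear circuits are analyzed in [3]. Convex flows with suitable barriers can be computed in almost linear time [4], and a near-linear algorithm for minimum-cost flow has been announced [5]. Our lossless results therefore concern the number of linear solves, not the total time. Livne [6] reports nearly constant solve counts for Newton continuation in experiments.

**Newton Methods in the Sup Norm** Our regularity condition is the analogue of quasi-self-concordance [7]. The closest earlier result is due to Cohen, Mądry, Tsipras and Vladu [8]; see also [9]. For $\beta$-regular lossless networks, their method takes $O((1+\beta R\log n)\log(1/\epsilon))$ steps, where $R\ge D$ is the sup-norm radius of the initial sublevel set about the equilibrium. Each step is a box-constrained quadratic problem. Our bound is a sum instead of a product, has no $\log n$, uses ordinary linear solves, and does not need an energy. Methods for general quasi-self-concordant objectives [10, 11] use a number of solves that is polynomial in the dimension.

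**Networks Without an Energy** Comparison principles and Gauss–Seidel convergence for monotone networks are classical [12, 13], and lossy oscillator models are studied in [14]. Recent general algorithms find fixed points in quasipolynomial time for sup-norm nonexpansive maps [15] and for order-preserving maps [16]. Polynomial-time algorithms have been announced for $\ell_1$-contractions [17] and for stochastic games [18]. These methods need no smoothness, but their iteration counts grow with the dimension. We know of no earlier bound for lossy networks that is logarithmic in $1/\epsilon$ and free of both dimension and conditioning.

**Techniques** We attach a shunt to every node and weaken it geometrically. This is a nonlinear form of "Gmin stepping" from circuit simulation [19]. Alternating parameter updates with Newton steps, controlled by a decrement, follows the theory of interior point methods [20]. Our main estimate is a discrete counterpart of the change-of-measure bounds for BMO martingales [21], which Tevzadze [22] used to solve quadratic backward stochastic equations in small increments.

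### 1.3 Preliminaries and Notation

The nodes are $0,1,\dots,n$, and node $0$ is the *slack node*. Every vector $x\in\mathbb R^n$ is extended by $x_0=0$. For an arc $e=(i,j)$ we write $x_e=x_i-x_j$, and $\mathcal A_i$ is the set of arcs leaving $i$. The matrix $[x]$ is diagonal with entries $x_i$, and $\mathbf 1$ is the all-ones vector. Inequalities, absolute values, squares and scalar functions of vectors are taken entrywise. The unmarked norm $\|\cdot\|$ is the sup norm.

## 2 Lossy Implicit Flow Networks

We describe a line between $i$ and $j$ by two arcs. The arc $(i,j)$ records what the line draws from $i$, and the arc $(j,i)$ records what it draws from $j$. Their sum is the loss. We impose no relation between the two, and either may be absent.

**Definition 2.1** (Lossy IFN). A *network* consists of:

1. a directed multigraph without loops, with $m$ arcs, in which every node has a path to node $0$; and
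2. a strictly increasing, locally Lipschitz *flow function* $h_e:\mathbb R\to\mathbb R$ on each arc.

Its *outflow map* $F:\mathbb R^n\to\mathbb R^n$ is

$$F_i(x)=\sum_{e\in\mathcal A_i}h_e(x_e).\tag{1}$$

An *equilibrium* for the supply $u\in\mathbb R^n$ is a point $x^*$ with $F(x^*)=u$, and the output is the vector of flows $h_e(x_e^*)$. For $\beta>0$, the network is *$\beta$-regular* if every $h_e$ has a positive derivative and

$$|\ln h_e'(y)-\ln h_e'(z)|\le\beta|y-z|,\qquad\forall y,z\in\mathbb R.\tag{2}$$

An edge of the model in [1] carries the flow $a_eh(x_i-x_j)$, with weight $a_e>0$. It corresponds to an arc $(i,j)$ with flow function $a_eh(y)$ and an arc $(j,i)$ with flow function $-a_eh(-y)$. We call a network *lossless* if it arises in this way. The balance equation at node $0$ then follows from the others.

The next statement is classical in substance [12]. We include a proof in the appendix.

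**Lemma 2.2** (Well-Posedness). *The following hold for every network.*

1. *If $F(x)\le F(z)$, then $x\le z$. In particular, there is at most one equilibrium.*
2. *If $F(\underline x)\le u\le F(\overline x)$, then an equilibrium exists and lies between $\underline x$ and $\overline x$.*
3. *If every $h_e$ is onto $\mathbb R$, then an equilibrium exists for every $u$.*

### 2.1 Evaluating a Regular Network

The Jacobian of a regular network is a grounded directed Laplacian:

$$(F'(x)z)_i=\sum_{e\in\mathcal A_i}h_e'(x_e)\,z_e .$$

It is the outflow map of a linear network, so Lemma 2.2 shows that it has an entrywise nonnegative inverse. Define the Newton map and the *decrement* by

$$T(x)=x-F'(x)^{-1}(F(x)-u),\qquad \nu(x)=\beta\,\big\|F'(x)^{-1}\,|F(x)-u|\,\big\|.\tag{3}$$

The absolute value is taken before the inverse is applied. As a result, the decrement controls the accumulated second-order error of the step as well as its length.

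**Theorem 2.3** (Properties of the Newton Map). *Consider a $\beta$-regular network, a supply $u$, and a point $x$ with $\nu(x)\le 1/16$. Then:*

1. *$\nu(T(x))\le4\,\nu(x)^2$; and*
2. *the iterates of $T$ from $x$ converge to an equilibrium $x^*$, with $\beta\|x-x^*\|\le\frac43\nu(x)$.*

To reach this region from an arbitrary point $x^0$, we deform the network. Let

$$r=F(x^0)-u,\qquad w_i=|r_i|+\beta^{-1}F'(x^0)_{ii},\tag{4}$$

and for $0<\lambda\le1$ define

$$G_\lambda(x)=F(x)-u+\lambda\big([w]\sinh(\beta(x-x^0))-r\big).\tag{5}$$

The last term adds a $\beta$-regular arc, or *shunt*, from each node to node $0$. Since $G_1(x^0)=0$, the initial point solves the deformed problem exactly. The number $w_i$ is the scale against which we measure the mismatch at node $i$.

A *step for $G_\lambda$* replaces $x$ by $x+\Delta$, where $\Delta$ is any vector with

$$|G_\lambda'(x)\Delta+G_\lambda(x)|\le\lambda^3w/1000.\tag{6}$$

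The exact Newton step qualifies. Each step needs one evaluation of the flow functions and their slopes, and one directed Laplacian solve. For a lossless network the Laplacian is symmetric.

---

**Algorithm 1** Evaluating a $\beta$-regular network.

1. $x\leftarrow x^0$, $\ \lambda\leftarrow1$
2. **while** $\lambda\exp(\beta\|x-x^0\|)>\epsilon/4$: set $\lambda\leftarrow\frac{40}{41}\lambda$ and take a step for $G_\lambda$
3. **while** $|F_i(x)-u_i|>\epsilon w_i$ for some $i$: take a step for $G_\lambda$
4. **return** $x$ and the flows $h_e(x_e)$

---

**Theorem 2.4** (Forward Pass). *Consider a $\beta$-regular network with an equilibrium $x^*$. Let $x^0\in\mathbb R^n$, $D=\|x^*-x^0\|$ and $0<\epsilon\le1$. Then:*

1. *Algorithm 1 returns a point with $|F(x)-u|\le\epsilon w$ after at most $k^*$ steps, where*

$$k^*=42\big(2\beta D+4+\ln(1/\epsilon)\big);\tag{7}$$

2. *if $\tau=\|F'(x^*)^{-1}w\|$ satisfies $\beta\epsilon\tau\le1/16$, then $\|x-x^*\|\le\frac43\epsilon\tau$; and*
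3. *if the network is lossless, every returned flow is within $\epsilon\|w\|_1$ of its equilibrium value.*

The algorithm needs neither $D$ nor slope bounds. The quantity $\tau$ is the first-order sensitivity of the equilibrium to perturbations of the supply bounded by $w$. It can be very large, but converting mismatch into potential error adds only a logarithm of $\tau$ to the count.

The initial point is arbitrary. One can take the equilibrium from the previous training step, or the lossless solution from [1]. In the second case, $D$ measures only the displacement caused by the losses.

**Corollary 2.5** (Running Time). *Under the hypotheses of Theorem 2.4, suppose that real arithmetic and evaluations of $\exp$, $h_e$ and $h_e'$ have unit cost. Then Algorithm 1 has a randomized implementation with expected running time $m\,(\beta D+\log(2n/\epsilon))^{O(1)}$.*

### 2.2 Evaluating a Lossless Network Without Smoothness

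The same deformation applies under the hypotheses of [1], including flow functions built from ReLU units. Along the path, each edge only needs to see a short piece of its flow function at a time.

**Theorem 2.6** (Local Slope Ratio). *Consider a lossless network with weights $a$, whose flow function $h$ has all difference quotients in $[d_{\min},d_{\max}]\subset(0,\infty)$. Fix $\delta>0$ and $1\le\kappa_\delta\le\kappa$. Suppose that, for each interval $I$ of length $\delta$, a number $d_I\ge d_{\min}$ is available such that the difference quotients of $h$ on $I$ lie in $[d_I,\kappa_\delta d_I]$. Let $x^0$ and a bound $D\ge\|x^*-x^0\|$ be given, and put*

$$\ell=\ln\Big(2m\kappa\,\frac{\max_ea_e}{\min_ea_e}\,\Big(2+\frac D\delta\Big)\Big).$$

*Then, for $0<\epsilon\le1$, a point with $\|x-x^*\|\le\epsilon\delta$ can be computed in*

$$O\Big(\sqrt{\kappa_\delta}\,\Big(\Big(\frac D\delta+\ell\Big)\ell+\ln\frac1\epsilon\Big)\Big)\tag{8}$$

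*iterations. Each iteration uses one symmetric Laplacian solve and $O(1)$ evaluations of $h$ per edge.*

The choice $d_I=d_{\min}$, $\kappa_\delta=\kappa$ is always valid. With $\delta=D$ it recovers the accelerated rate, apart from an initial $O(\sqrt\kappa\,\ell^2)$ iterations. If $h'$ is uniformly continuous, then some $\delta$ admits $\kappa_\delta\le2$, and the coefficient of $\ln(1/\epsilon)$ becomes an absolute constant.

For an example, let $h$ be piecewise linear, with a slope that doubles at each of the points $1,\dots,k$. Then $\kappa=2^k$ and $\kappa_1=2$. If $D=O(k)$, the bound (8) is $O(\ell^2+\ln(1/\epsilon))$, which is polylogarithmic in $\kappa$.

## 3 Comparison with Convex Optimization

Theorem 3.1 of [1] writes a lossless IFN as an energy minimization. A lossy network has no energy, but an exponential substitution of Cole–Hopf type still yields a convex program. Only one half of (2) is needed.

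**Theorem 3.1** (Convex Form). *Consider a network with an equilibrium $x^*$. Suppose that each $h_e$ is differentiable and that $e^{\beta y}h_e'(y)$ is nondecreasing in $y$, for some $\beta>0$. Then $z=e^{\beta x^*}$ is the unique solution of*

$$\max_{z>0}\ \mathbf 1^\top z\quad\text{s.t.}\quad z_i\big(F_i(\beta^{-1}\ln z)-u_i\big)\le0,\qquad i=1,\dots,n,\tag{9}$$

*and every constraint function in (9) is convex.*

When $x^0=0$, the entries of the solution lie between $e^{-\beta D}$ and $e^{\beta D}$. Thus $\beta D$ plays the role of a bit length. General convex solvers multiply the bit length by a power of the dimension, and Theorem 2.4 removes that factor for regular networks. The remaining dependence on $\beta D$ cannot be made polylogarithmic in parallel time unless $\mathsf P=\mathsf{NC}$.

**Proposition 3.2** (Hardness). *Finding $x$ with $|F(x)-u|\le w/10$ is $\mathsf P$-hard, even for $1$-regular networks with $x^0=0$, an equilibrium at distance $D\le n$, and flow functions drawn from $\{y,\ e^y,\ -e^{-y}\}$.*

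## 4 Regular Flow Functions

**Lossy AC lines.** Fix the voltage magnitudes $V_i$. A line with admittance magnitude $Y$ and impedance angle $\phi\in(0,\pi/2]$ draws from node $i$ the active power

$$h_{(i,j)}(y)=YV_i^2\cos\phi-YV_iV_j\cos(y+\phi),\tag{10}$$

where $y$ is the angle difference. The lossless case is $\phi=\pi/2$. Choose a margin $\gamma>0$ smaller than every impedance angle. Use (10) on $|y|\le\phi-\gamma$, and continue it by its tangent lines outside this interval.

On the interval, $(\ln h')'=\cot(y+\phi)$ and $y+\phi\in[\gamma,\pi-\gamma]$. The resulting network is therefore $(\cot\gamma)$-regular. If the active power equations have a solution whose angle differences lie in these intervals, that solution is its unique equilibrium. Algorithm 1 then needs $O(1+D\cot\gamma+\log(1/\epsilon))$ solves from a flat start, where $D$ is the largest absolute angle relative to the slack node. The resistances need not be small.

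**Trainable flow functions.** Let $\sigma$ be the logistic function. For unconstrained real parameters $b_k,c_k,s_k$, define

$$\mathrm N(y)=b_0+e^{c_0}y+\sum_{k=1}^Ke^{c_k}\,\sigma\big(\beta\sigma(s_k)\,y+b_k\big).\tag{11}$$

Since $|\sigma''|\le\sigma'$ and $0<\sigma<1$, we have $|\mathrm N''|\le\beta\,\mathrm N'$ term by term. Hence $\mathrm N$ is $\beta$-regular and onto for all parameter values, and Lemma 2.2 and Theorem 2.4 apply throughout training. Unlike the derivative-constrained perceptron of [1], this model has no preset limit on its slope ratio.

## 5 Conclusion

We have extended the forward-pass guarantee of implicit flow networks to lossy networks with $\beta$-regular flow functions. The number of linear solves depends only on $\beta D$ and the tolerance. For lossless networks without smoothness, the same continuation replaces the global slope ratio by a local one, at the cost stated in (8).

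Several cases remain outside our results. We have no dimension-free bound for lossy flow functions with kinks, or for relationships such as Daganzo's traffic model that are not functions of a potential difference. We also do not know whether lossless networks can always be evaluated with fewer than order $\sqrt\kappa$ solves. Our constants are not optimized, and we have not run numerical experiments.

## A Proofs

### A.1 Proof of Lemma 2.2

Let $d(i)$ be the number of arcs on a shortest path from $i$ to $0$.

For statement 1, suppose that $\max_i(x_i-z_i)>0$, and choose a maximizer $i$ with $d(i)$ minimal. Then $x_e\ge z_e$ for every $e\in\mathcal A_i$. The inequality is strict on an arc to a node $j$ with $d(j)<d(i)$. Hence $F_i(x)>F_i(z)$, a contradiction.

For statement 2, statement 1 gives $\underline x\le\overline x$. The map $F$ is Lipschitz on the box between these points, and $F_i$ is nonincreasing in $x_j$ for $j\ne i$. So, for small $\eta>0$, the map $x\mapsto x-\eta(F(x)-u)$ preserves order on the box. It moves $\underline x$ up and $\overline x$ down, and therefore maps the box into itself. Brouwer's theorem gives a fixed point, which is an equilibrium.

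For statement 3, let $\overline x_i=s_1+\dots+s_{d(i)}$ with all $s_k>0$. A node with $d(i)=k$ has an arc with potential difference $s_k$. Each of its other arcs has potential difference at least $-(s_{k+1}+\dots+s_n)$. Choosing $s_n,s_{n-1},\dots,s_1$ large enough, in this order, gives $F(\overline x)\ge u$. The symmetric construction gives $\underline x$, and statement 2 applies. ∎

### A.2 Proof of Theorem 2.3

Rescaling the potentials by $\beta$ leaves $\nu$ unchanged, so assume $\beta=1$. Write

$$\nu=\nu(x),\quad J=F'(x),\quad p=|F(x)-u|,\quad v=J^{-1}p,\quad \Delta=T(x)-x.$$

Since $J^{-1}\ge0$, we have $|\Delta|\le v\le\nu\mathbf 1$. In particular, $|\Delta_e|\le1/8$ on every arc.

Let $K=F'(x+\Delta)$, with slopes $k_e=h_e'(x_e+\Delta_e)$, and let $c=8/7>e^{1/8}$. By (2), the slope $h_e'$ is at most $ck_e$ between $x_e$ and $x_e+\Delta_e$. It is also locally Lipschitz, with $|h_e''|\le h_e'$ almost everywhere. Hence

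$$|h_e'(x_e+s\Delta_e)-h_e'(x_e)|\le c\,s\,k_e|\Delta_e|,\qquad0\le s\le1.\tag{12}$$

For $z\in\mathbb R^n$, define $\Gamma(z)_i=\sum_{e\in\mathcal A_i}k_ez_e^2$. Multiplying the identity $(z_i-z_j)^2+(z_i^2-z_j^2)=2z_i(z_i-z_j)$ by $k_e$ and summing over $\mathcal A_i$ gives

$$\Gamma(z)+K(z^2)=2[z]Kz.\tag{13}$$

Put

$$\Sigma=\Gamma(\Delta)+\Gamma(v),\qquad A=\|K^{-1}p\|,\qquad E=\|K^{-1}\Sigma\|.$$

We have $|J\Delta|=Jv=p$. Using (12) with $s=1$, and $2|\Delta_e||v_e|\le\Delta_e^2+v_e^2$, we obtain

$$|K\Delta|\le p+c\,\Sigma,\qquad|Kv-p|\le\tfrac c2\,\Sigma.\tag{14}$$

The second inequality gives $p\le Kv+\frac c2\Sigma$. Applying $K^{-1}\ge0$ yields

$$A\le\nu+\tfrac c2E.\tag{15}$$

Next, add (13) for $z=\Delta$ and for $z=v$, and use (14):

$$\Sigma+K(\Delta^2+v^2)\le2\nu(p+c\Sigma)+2\nu\big(p+\tfrac c2\Sigma\big)=4\nu p+3c\nu\Sigma.$$

Apply $K^{-1}$, discard the nonnegative vector $\Delta^2+v^2$, and use (15):

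$$E\le4\nu A+3c\nu E\le4\nu^2+5c\nu E.$$

Since $5c\nu\le5/14$, it follows that $E\le\frac{56}9\nu^2$.

Finally, $F(x)+J\Delta=u$. Integrating (12) over $s$ therefore gives $|F(x+\Delta)-u|\le\frac c2\Gamma(\Delta)$, and so

$$\nu(T(x))\le\tfrac c2E\le\tfrac{32}9\nu^2\le4\nu^2.$$

This proves statement 1.

For statement 2, let $x^k$ be the $k$th iterate. By statement 1, $\|x^{k+1}-x^k\|\le\nu(x^k)\le4^{-k}\nu$. The iterates thus converge to a point within $\frac43\nu$ of $x$. Since $F(x^k)-u=-F'(x^k)(x^{k+1}-x^k)$ tends to zero, the limit is an equilibrium. ∎

### A.3 The Continuation Path

In A.3–A.6 we translate and rescale the potentials so that $x^0=0$ and $\beta=1$. Translation only shifts the argument of each flow function. We then have $G_\lambda=F-u+\lambda S$, where $S(x)=[w]\sinh x-r$. If $w\ge|r|$, the inequality $1+|\sinh t|\le\sqrt2\cosh t$ gives

$$|S(x)|\le\sqrt2\,[w]\cosh x.\tag{16}$$

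The following lemma needs no regularity. A shunt with $w_i=0$ vanishes identically and is omitted.

**Lemma A.1.** *Suppose that a network has an equilibrium with $\|x^*\|\le D$, and let $w\ge|r|$. Then each $G_\lambda$ has a unique zero $x(\lambda)$. For $0<\lambda'\le\lambda\le1$,*

$$\|x(\lambda)-x^*\|\le D+1,\qquad\|x(\lambda')-x(\lambda)\|\le\sqrt2\,\ln(\lambda/\lambda').$$

*Proof.* Adding $s\mathbf 1$ to the potentials changes only the arcs into node $0$, so $F(x+s\mathbf 1)$ is nondecreasing in $s$.

The point $\overline x=x^*+(D+1)\mathbf 1$ satisfies $F(\overline x)\ge u$ and $\overline x\ge\mathbf 1$. Since $\sinh1>1$, we get $G_\lambda(\overline x)\ge0$. Likewise, $G_\lambda(x^*-(D+1)\mathbf 1)\le0$. Lemma 2.2, applied to the network with shunts, gives existence, uniqueness and the first bound.

By differentiation and (16), $e^{-t}S(x+\sqrt2\,t\mathbf 1)$ is nondecreasing in $t$, and $e^{-t}S(x-\sqrt2\,t\mathbf 1)$ is nonincreasing. With $t=\ln(\lambda/\lambda')$, this gives

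$$G_{\lambda'}\big(x(\lambda)-\sqrt2\,t\mathbf 1\big)\le0\le G_{\lambda'}\big(x(\lambda)+\sqrt2\,t\mathbf 1\big).$$

Lemma 2.2 now gives the second bound. ∎

### A.4 Proof of Theorem 2.4

Write $J_\lambda=G_\lambda'(x)$ and $\nu_\lambda(x)=\|J_\lambda^{-1}|G_\lambda(x)|\|$. Let $g_\lambda=\lambda[w]\cosh x$ be the vector of shunt slopes. Since $F'(x)\mathbf 1\ge0$, we have $J_\lambda\mathbf 1\ge g_\lambda\ge\lambda w$. Thus, at every point $x$,

$$J_\lambda^{-1}(\lambda w)\le J_\lambda^{-1}g_\lambda\le\mathbf 1.\tag{17}$$

**Effect of a step.** Let $\theta=\lambda^2/1000$, and suppose that $\nu_\lambda(x)+\theta\le1/16$. Let $\Delta$ satisfy (6), and put $\rho=J_\lambda\Delta+G_\lambda(x)$, so that $|\rho|\le\theta\lambda w$. Then $\Delta$ is the exact Newton step for the equation $G_\lambda=\rho$. By (17), the decrements for $G_\lambda=\rho$ and for $G_\lambda=0$ differ by at most $\theta$ at every point. Theorem 2.3 gives

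$$\nu_\lambda(x+\Delta)\le4(\nu_\lambda(x)+\theta)^2+\theta.\tag{18}$$

**Effect of decreasing $\lambda$.** Let $\lambda=(1+\alpha)\lambda'$ with $\alpha=1/40$, and let $v=J_\lambda^{-1}|G_\lambda(x)|$. We have $J_\lambda=J_{\lambda'}+\alpha[g_{\lambda'}]$. Also, (16) gives $|G_\lambda(x)-G_{\lambda'}(x)|\le\sqrt2\,\alpha g_{\lambda'}$. Hence

$$|G_{\lambda'}(x)|\le J_\lambda v+\sqrt2\,\alpha g_{\lambda'}\le J_{\lambda'}v+\alpha\big(\nu_\lambda(x)+\sqrt2\big)g_{\lambda'}.$$

Applying $J_{\lambda'}^{-1}$ and (17),

$$\nu_{\lambda'}(x)\le\nu_\lambda(x)+\alpha\big(\nu_\lambda(x)+\sqrt2\big).\tag{19}$$

**The invariant.** We claim that $\nu_\lambda(x)\le1/64$ initially and after every step. Initially the decrement is zero. If it is at most $1/64$, then (19) bounds it by $0.052$ after a decrease of $\lambda$. In either loop, (18) then bounds it after the step by $4(0.053)^2+0.001<1/64$.

By Theorem 2.3 and Lemma A.1, every iterate therefore satisfies

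$$\|x-x(\lambda)\|\le\tfrac1{48},\qquad\|x\|\le2D+2.\tag{20}$$

**The first loop.** By (20), this loop has ended once $\ln(1/\lambda)\ge2D+2+\ln(4/\epsilon)$. Since $1/\ln(41/40)<40.5$, its number of steps satisfies

$$k_1\le41\big(2D+2+\ln(4/\epsilon)\big).$$

**The second loop.** Now $\lambda$ is fixed. By (20), all remaining iterates are within $1/24$ of the point at which the first loop ended. Each of them therefore satisfies $\lambda e^{\|x\|}\le\epsilon/3$.

Let $s_k$ be $\theta$ plus the decrement after $k$ steps of this loop. The invariant gives $s_k\le1/60$, so (18) gives $s_{k+1}\le s_k/15+2\theta$. Hence $s_k\le15^{-k}/60+3\theta$. Unless the loop has already ended, after

$$k_2=\lceil\log_{15}\lambda^{-2}\rceil\le k_1/50+1$$

steps we have $\nu_\lambda(x)\le\lambda^2/50$.

By (2) and (4), at every point,

$$(J_\lambda)_{ii}\le e^{2\|x\|}w_i+\lambda w_i\cosh x_i\le2e^{2\|x\|}w_i.\tag{21}$$

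The vector $v=J_\lambda^{-1}|G_\lambda(x)|$ is nonnegative, and $J_\lambda$ has nonpositive off-diagonal entries. So $|G_\lambda(x)|_i=(J_\lambda v)_i\le(J_\lambda)_{ii}\,\nu_\lambda(x)$. Combining this with (16) and (21),

$$|F(x)-u|\le|G_\lambda(x)|+\lambda|S(x)|\le\Big(\frac{(\epsilon/3)^2}{25}+\frac{\sqrt2\,\epsilon}3\Big)w\le\epsilon w.$$

The algorithm thus stops within $k_1+k_2\le1.02\,k_1+1\le k^*$ steps. This proves statement 1.

**Error bounds.** For statement 2, regard the returned point $x$ as the unique equilibrium for the supply $F(x)$. For that supply, the decrement at $x^*$ is at most $\epsilon\tau$. Theorem 2.3, started at $x^*$, gives $\|x-x^*\|\le\frac43\epsilon\tau$.

For statement 3, let $z=x-x^*$ and consider an edge $\{i,j\}$. If $z_i=z_j$, its flow is exact. Otherwise, say $z_i>z_j$, and let $C=\{k\in\{0,\dots,n\}:z_k\ge z_i\}$. On every edge between $C$ and its complement, the flow error is directed out of $C$. By conservation, the sum of these errors equals, up to sign, the total mismatch on the side of the cut that does not contain node $0$. It is therefore at most $\|F(x)-u\|_1\le\epsilon\|w\|_1$. ∎

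### A.5 Proof of Corollary 2.5

We use the M-matrix solver of [23], which builds on the directed Laplacian solver of [24]. Let $P\in\mathbb R^{n\times n}$ be nonnegative, with at most $m$ nonzero entries and spectral radius below $1$. Suppose that a bound $Q$ on the induced $1$- and $\infty$-norms of $(I-P)^{-1}$ is given. For $b\in\mathbb R^n$ and $0<\eta<1$, the solver returns, with high probability, a vector $\Delta$ with $\|(I-P)\Delta-b\|_2\le\eta\|b\|_2$. Its running time is $(m+n)\log^{O(1)}(nQ/\eta)$.

Divide each row of the Newton system by its diagonal entry. This gives a system $(I-P)\Delta=b$ with $P\ge0$. As shown in A.4, $\|b\|\le\nu_\lambda(x)\le1$.

By (21) and $J_\lambda\mathbf 1\ge\lambda w$, the row sums of $P$ are at most $1-\zeta$, where $\zeta=\lambda e^{-2\|x\|}/2$. We may therefore take $Q=n/\zeta$. By (21) again, the tolerance $\eta=\lambda^2\zeta/(1000\sqrt n)$ ensures (6).

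From (20) and the bound on $k_1$, we have $\log(nQ/\eta)=O(D+\log(2n/\epsilon))$. Condition (6) can be checked in $O(m)$ operations, and we repeat the solve if it fails. Since $n\le m$, multiplying by $k^*$ gives the claim. ∎

### A.6 Proof of Theorem 2.6

Normalize so that $x^0=0$ and $\delta=1$, and use the path of Lemma A.1 with $w=|r|$. Put $U=d_{\max}\max_ea_e$ and $\mu=d_{\min}\min_ea_e$.

**Preliminary bounds.** Each edge flow enters at most two balance equations, so

$$\|F(z)-u\|_1\le4mU\|z-x^*\|.\tag{22}$$

Let $L$ be any grounded symmetric Laplacian on the graph, with edge conductances at least $\mu$ and nonnegative shunts. The Cauchy–Schwarz inequality along a path to node $0$ gives

$$v^\top Lv\ge\mu\|v\|^2/n.\tag{23}$$

Taking difference quotients as conductances, we can write $F(z)-u=L(z-x^*)$ for such an $L$. Hence $\|z-x^*\|\le(n/\mu)\|F(z)-u\|_1$. Together with (16), (22) and Lemma A.1, this gives

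$$\|x(\lambda)-x^*\|\le\frac n\mu\cdot\sqrt2\,\lambda e^{2D+1}\cdot4mUD.$$

Choose $N=O(D+\ell)$ so that the right side is at most $1/8$ for $\lambda=e^{-N/12}$. Set $z^k=x(e^{-k/12})$ for $0\le k\le N$, and $z^{N+1}=x^*$. Then $z^0=0$. Since $\sqrt2/12<1/8$, Lemma A.1 shows that consecutive points are within $1/8$ of each other.

**One stage.** Suppose that we have $x$ with $\|x-z^{k-1}\|\le1/8$, so that $\|x-z^k\|\le1/4$. Consider the network whose equilibrium is $z^k$. For each of its edges and shunts, the potential difference at $z^k$ lies in the interval of length $1$ centered at the potential difference at $x$.

On this interval, an edge has slopes in $[a_ed_I,\kappa_\delta a_ed_I]$, and the slope of a shunt varies by a factor less than $3$. Keep each flow function on its interval, and continue it affinely outside with its lower slope bound. The point $z^k$ remains an equilibrium of the modified network.

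Let $L$ be the grounded Laplacian whose conductances are these lower slope bounds, and let $q=\max\{\kappa_\delta,3\}$. The modified mismatch is the gradient of a function $\Phi$, namely the sum of the antiderivatives of the modified flow functions over edges and shunts, minus $u^\top x$. In the norm $\|v\|_L=(v^\top Lv)^{1/2}$, this function is $1$-strongly convex and has a $q$-Lipschitz gradient. Its minimizer is $z^k$.

For such a function, $t$ iterations of Nesterov's method [2, §2.2] from $x$ produce a point $\hat x$ with

$$\|\hat x-z^k\|_L^2\le(1+q)\,e^{-t/\sqrt q}\,\|x-z^k\|_L^2.\tag{24}$$

Each iteration evaluates the modified mismatch once and solves one system in $L$.

**Return to the sup norm.** If $k\le N$, let $\lambda=e^{-k/12}$. The shunt conductance of $L$ at node $i$ is at most

$$\lambda|r_i|\cosh z^k_i\le|r_i|+\lambda|r_i|\,|\sinh z_i^k|\le2|r_i|+|F_i(z^k)-u_i|,$$

where the last step uses $G_\lambda(z^k)=0$. By (22) and Lemma A.1, these conductances sum to at most $12mU(D+1)$. The last stage has no shunts. In every stage, therefore,

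$$v^\top Lv\le16mU(D+1)\|v\|^2.$$

With (23) and (24), this shows that $O(\sqrt{\kappa_\delta}\,(\ell+\ln(1/\eta)))$ iterations multiply the sup-norm error by at most $\eta\in(0,1]$. We take $\eta=1/2$ in stages $1,\dots,N$, which restores the error bound $1/8$. We take $\eta=\epsilon$ in the last stage. Summing over the stages gives (8). ∎

### A.7 Proof of Theorem 3.1

For $s>0$, let $\psi_e(s)=h_e(y)$ with $y=-\beta^{-1}\ln s$. Then $\psi_e'(s)=-\beta^{-1}e^{\beta y}h_e'(y)$. This is nondecreasing in $s$, so $\psi_e$ is convex.

Set $z_0=1$ for this proof. The $i$th constraint function in (9) equals

$$\sum_{e=(i,j)\in\mathcal A_i}z_i\,\psi_e(z_j/z_i)-u_iz_i.$$

Each summand is the perspective of a convex function, so the constraint function is convex.

A point $z=e^{\beta x}$ is feasible exactly when $F(x)\le F(x^*)$. By Lemma 2.2, this implies $x\le x^*$. Hence $e^{\beta x^*}$ is the greatest feasible point, and so it is the unique maximizer. ∎

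### A.8 Proof of Proposition 3.2

Evaluating a monotone Boolean circuit with fan-in two is $\mathsf P$-complete [25]. Given such a circuit with $n$ nodes, let $d=n-1$, which bounds its depth. Build a network on these nodes and a slack node as follows.

- An input has one arc to node $0$, with flow function $y$. Its supply is $d+1$ if it is true and $-(d+1)$ if it is false.
- An AND gate has arcs to its two arguments, with flow function $e^y$, and supply $2$.
- An OR gate has arcs to its two arguments, with flow function $-e^{-y}$, and supply $-2$.

This network is $1$-regular and can be built in logarithmic space. Its equations can be solved gate by gate, and the potential of each gate lies between those of its arguments. So an equilibrium exists, with $D=d+1=n$. By (4), $w_i=d+2$ at inputs and $w_i=2$ at gates.

Suppose that $|F(x)-u|\le w/10$. At an AND gate $i$ with arguments $j$ and $k$,

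$$1.8\le e^{x_i}\big(e^{-x_j}+e^{-x_k}\big)\le2.2,$$

so $|x_i-\min\{x_j,x_k\}|\le\ln2.2<0.8$. The same bound holds at an OR gate with the maximum in place of the minimum. Each input is within $(d+2)/10$ of its supply.

By induction on depth, the output potential is within $(d+2)/10+0.8d<d+1$ of $d+1$ if the circuit is true, and of $-(d+1)$ if it is false. Its sign therefore gives the value of the circuit. ∎
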